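\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rIT}{\rho_{\mathrm{IT}}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A Memory Barrier in Multiple Gaussian Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to align $p$ correlated Gaussian graphs on $n$ nodes that are read one after the other. Aligned graphs are summarized by their average, so one may hope that about $n^2$ bits are enough. We show that they are not. When the correlation is a large constant multiple of the information-theoretic threshold of Even and Ganassali, the memory needed is of order $n^2\min(p,n/\log n)$. Above this order almost all nodes can be aligned, and below it only a vanishing fraction can. This holds for every diverging $p$ up to $n^{c\log n/\log\log n}$. In particular, at correlation of order $\log(n)/n$, alignment requires either $\Omega(n^3/\log n)$ bits or superpolynomially many graphs. The lower bound rests on no conjecture and allows unlimited computation time. For multiple feature matching, which has the same information-theoretic threshold up to constants, $O(n^2\log n)$ bits and polynomially many observations suffice. This gives an unconditional separation between permuting one index of a matrix and permuting both.
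\end{abstract}

\section{INTRODUCTION}

\paragraph{Aligning a stream of graphs.}
In multiple graph alignment, several noisy and anonymized copies of one network are observed, and the task is to find which nodes correspond to each other. When there are many copies, it is natural to proceed progressively: keep a template, align each new graph to it, update the template, and discard the graph. Such a method stores one graph, however many it reads. We study whether any method with small storage can exploit a large number of weakly correlated graphs.

\paragraph{Set-up.}
We use the model of \citet{EG}. Let $E=\binom{[n]}2$, and let $\gamma$ be the standard Gaussian measure on the space $\R^E$ of weighted graphs. For a permutation $\pi\in\cS_n$, the relabeled graph $g^\pi$ has weights $g^\pi_{\{u,v\}}=g_{\{\pi(u),\pi(v)\}}$. Draw independently a signal graph $H\sim\gamma$, noise graphs $Z_1,\dots,Z_p\sim\gamma$ and uniform permutations $\pi^\star_1,\dots,\pi^\star_p$. The observations are
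\begin{equation}\label{eq:model}
G_j=X_j^{\pi^\star_j},\qquad\text{where}\quad X_j=\sqrt\rho\,H+\sqrt{1-\rho}\,Z_j ,
\end{equation}
and the loss is
\[
\err(\widehat\pi,\pi^\star)=\min_{\psi\in\cS_n}\frac1{np}\sum_{j=1}^p\sum_{u=1}^n\1\{\psi(\widehat\pi_j(u))\ne\pi_j^\star(u)\}.
\]
In their terminology, \emph{partial recovery} means $\E[\err]\to0$, and \emph{non-trivial recovery} means $\E[\err]\not\to1$, as $n\to\infty$. Every estimator has $\err\le1-1/p$, since $\psi$ can be fitted to one graph.

\paragraph{Related work.}
The information-theoretic (IT) threshold was found by \citet{Gan} and \citet{WXY} for two graphs, and by \citet{VM} for any fixed $p$; see also \citet{AH}. For growing $p$, \citet{EG} proved that the threshold for partial recovery is of order
\[
\rIT:=\frac{\log n}{n}\vee\sqrt{\frac{\log n}{np}}.
\]
For large $p$ their estimator has two steps. It first aligns about $1/\rho$ graphs jointly and averages them. It then aligns each remaining graph to that average. The second step keeps only $\binom n2$ numbers, but at the threshold the first step holds about $n/\log n$ graphs at once. This leads to our first question.

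\begin{itemize}
\item[] \emph{(Q1). Can the average be built up gradually, perhaps by reading many more graphs, or must many graphs be stored at the same time?}
\end{itemize}

Polynomial-time alignment is known for constant $\rho$ \citep{DL}, and \citet{EG} show that low-degree polynomials fail when $\rho$ is below an inverse polylogarithm. They compare this with multiple feature matching \citep{EGV}, where only the rows of $n\times n$ matrices are permuted. That problem has the same IT threshold up to constants, but appears to be computationally much easier. This separation depends on the low-degree conjecture.

\begin{itemize}
\item[] \emph{(Q2). Is there a computational resource for which the two problems can be separated unconditionally?}
\end{itemize}

To our knowledge, neither question has been studied.

\paragraph{The bounded-memory model of computation.}
A \emph{streaming estimator with memory $S$} has states $M_0=0,M_1,\dots,M_p\in\{0,1\}^S$ and outputs $\widehat\pi_1,\dots,\widehat\pi_p$ given by
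\begin{equation}\label{eq:stream}
M_j=\mathsf{Upd}_j(M_{j-1},G_j),\qquad \widehat\pi_j=\mathsf{Out}_j(G_j,M_{j-1},M_p).
\end{equation}
The maps are arbitrary measurable functions. They may depend on $n,p,\rho$ and on a shared random seed independent of the data. Only the state carried from one graph to the next is charged. A graph may be labeled on arrival, or afterwards from the final state.

This is the usual model for memory--sample trade-offs. \citet{Raz} proved that learning a parity in dimension $d$ needs $\Omega(d^2)$ bits or exponentially many samples. The method was extended by \citet{GRT} and, to noisy labels, by \citet{GKLR}; the optimal dependence on the noise was obtained recently \citep{LPN}. These bounds concern learning from labeled examples. Trade-offs are also known for tensor PCA, hidden directions and planted structures \citep{DH,GHPS,MST}. There the memory bound decays polynomially with the number of samples. We know of no way to derive our results from these works.

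\paragraph{Our contribution.}
Set
\begin{equation}\label{eq:kappa}
p_0:=\frac{\log n}{n\rho^2},\qquad \kappa:=\frac{n(\rho\wedge p\rho^2)}{\log n}.
\end{equation}
We have $\kappa\ge1$ exactly when $\rho\ge\rIT$. For large $\kappa$, the smallest number of graphs that can be aligned jointly is of order $p_0\vee1$.

For (Q1), in the range $\rho\le\sqrt{\log(n)/n}$, we show that $O(n^2p_0)$ bits suffice once $\kappa$ exceeds a constant. Our main result is that $\Omega(n^2p_0/\kappa^4)$ bits are necessary, whenever this bound exceeds $n^2$ and
\begin{equation}\label{eq:growth}
p\le\exp\Big(\frac{\log^2n}{200\log\log n}\Big).
\end{equation}
The two bounds match up to constants along the IT threshold.

For (Q2), we show that feature matching can be solved at correlation of order $\log(n)/n$ with $O(n^2\log n)$ bits and polynomially many observations. Graph alignment with the same parameters needs $\Omega(n^3/\log n)$ bits.

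\paragraph{Main message.}
Near the threshold, the storage used in the first step of \citet{EG} cannot be avoided. If $p\le n/\log n$, an estimator needs a constant number of bits for every edge of every observed graph. Beyond that point, further graphs save no more than a constant factor of memory, even if there are superpolynomially many of them. Table~\ref{tab} summarizes this.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Problem & Number of observations & Memory (bits)\\
\hline
Graph alignment & $1\ll p\le n/\log n$ & $\Theta(n^2p)$\\
Graph alignment & $n/\log n\le p\le n^{\log n/(200\log\log n)}$ & $\Theta(n^3/\log n)$\\
Feature matching & $p\ge n^C$ & $O(n^2\log n)$\\
\hline
\end{tabular}
\caption{\label{tab}Memory needed for partial recovery at $\rho=A\rIT$, with $A$ a large constant.}
\end{table}

\paragraph{Outline of the paper.}
Section~\ref{sec:up} gives the upper bound. Section~\ref{sec:low} gives the lower bound and the idea of its proof. Section~\ref{sec:disc} treats feature matching and the limits of our results. The proofs are in the appendices.

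\paragraph{Notations.}
We write $N=|E|$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Densities, inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_t$ of functions refer to $\gamma$, or to a product of copies of $\gamma$, which we also denote by $\gamma$. A function $F$ on $\R^E$ is \emph{invariant} if $F(g^\pi)=F(g)$ for all $\pi$ and $g$.

\section{MEMORY UPPER BOUND}\label{sec:up}

It is enough to store the first $O(p_0)$ graphs, and to align every other graph jointly with them by maximum likelihood. At the cost of halving the correlation, a graph can be stored with $O(1)$ bits per edge. This gives the following result, proved in Appendix~\ref{app:up}.

\begin{thm}\label{thm:up}
There is a numerical constant $C$ such that, if $\kappa\ge C$ and $p_0\ge1$, some streaming estimator with memory $S\le Cn^2p_0$ achieves partial recovery.
\end{thm}

\section{MEMORY LOWER BOUND}\label{sec:low}

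Our main theorem is proved in Appendix~\ref{app:low}.

\begin{thm}\label{thm:low}
There is a numerical constant $c>0$ such that the following holds. Suppose that $\kappa\ge1$, that $p$ satisfies \eqref{eq:growth}, and that
\[
n^2\le S\le c\,\frac{n^2p_0}{\kappa^4}.
\]
Then every streaming estimator with memory $S$ satisfies
\[
\E[\err(\widehat\pi,\pi^\star)]\ge1-\frac1p-o(1)\qquad\text{as }n\to\infty.
\]
\end{thm}

If $\rho=A\rIT$ with $A\ge1$, then $A\le\kappa\le A^2$ and $p_0=A^{-2}(p\wedge\frac n{\log n})$. A smaller memory can always be padded to $n^2$ bits. The two theorems therefore give the order of the memory threshold.

\begin{cor}\label{cor}
For every large enough constant $A$ there are $c_A,C_A>0$ with the following property. Let $\rho=A\rIT$, and let $p\to\infty$ satisfy \eqref{eq:growth}.
\begin{itemize}
\item If $S\ge C_A\,n^2(p\wedge\frac n{\log n})$, some streaming estimator achieves partial recovery.
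\item If $S\le c_A\,n^2(p\wedge\frac n{\log n})$, no streaming estimator achieves non-trivial recovery.
\end{itemize}
\end{cor}

For example, suppose that $p\ge n/\log n$ in Corollary~\ref{cor}. Then progressive alignment to a single template fails, whatever the update rule. It fails even if each quadratic assignment problem is solved exactly and each template entry is stored with $n^{0.99}$ bits.

\paragraph{High-level proof strategy of Theorem~\ref{thm:low}.}
Let $L_H$ be the density of one observed graph given the signal. The proof has four steps.
\begin{enumerate}
\item Small unlabeled multigraphs are few. Hence the part of $L_H$ of Hermite degree up to $D\asymp\log^2(n)/\rho$ is very close to a density $q$ from a short list. The same kind of count underlies low-degree bounds for correlated graphs \citep{DDL}.
\item We write $L_H=q+R_H$ and expand the likelihood of the stream from left to right, stopping when $K\asymp p_0/\kappa^2$ factors $R_H$ have appeared. This expansion is borrowed from the analysis of pseudorandom generators by \citet[Proposition~6.1]{FK}. In a term with fewer than $K$ such factors, too few graphs carry signal for alignment to be possible.
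\item In each remaining term, $K$ graphs pass through a memory of $S$ bits, so one of them is described by only $O(S/K)$ bits. Such a short description is almost uncorrelated with the part of $L_H$ of degree above $D$. We prove this by hypercontractivity, as in lower bounds for one-way communication \citep{GKKRW}. Repeating the argument $K/2$ times gives a bound small enough to sum over all terms.
\item Step 3 has an obstacle: all graphs share the same signal, so the other graphs might be used to align the chosen one before compressing it. We generate them from a single noisy copy $Y$ of $H$, in the spirit of common information \citep{Wyn}, and prove the one-graph bound even when $Y$ is given for free. The noise level of $Y$ is chosen so that $Y$ is too weak to align a graph, while conditioning on $Y$ changes the law of the other graphs only moderately.
\end{enumerate}

\section{DISCUSSION}\label{sec:disc}

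\paragraph{Comparison with feature matching.}
Let $\mu_1,\dots,\mu_n$ be independent $\cN(0,I_n)$ vectors. In multiple feature matching, the $j$-th observation is the $n\times n$ matrix whose row $u$ is $\sqrt\rho\,\mu_{\pi_j^\star(u)}+\sqrt{1-\rho}\,Z_{ju}$, with independent $Z_{ju}\sim\cN(0,I_n)$. The loss and the streaming model are unchanged. The next result follows from the classical moment method for Gaussian mixtures \citep{HK}; see Appendix~\ref{app:feat}.

\begin{prop}\label{prop:feat}
There is a numerical constant $C$ such that, if $\rho\ge C\log(n)/n$ and $p\ge n^C$, some streaming estimator with memory $S\le Cn^2\log n$ achieves partial recovery in multiple feature matching.
\end{prop}

Together with Corollary~\ref{cor}, this separates the two problems by a factor of order $n/\log^2n$ in memory. The difference lies in the invariants. Row permutations have enough invariants of degree at most three to determine the signal, and these can be averaged along the stream without any alignment. For graphs, the number of invariants of a given degree stays bounded as $n$ grows.

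\paragraph{Limitation: large $\kappa$.}
Our bounds differ by a factor $\kappa^4$, so they are of the same order only within a constant factor of the IT threshold. For $p\ge1/\rho$, the lower bound is of order $\log^5(n)/(n^3\rho^6)$. It is polynomially larger than $n^2$ when $\rho=n^{-a}$ with $5/6<a<1$. The restriction \eqref{eq:growth} comes from the accuracy of the approximation in Step~1, and we have not optimized its constant.

\paragraph{Open questions.}
Is memory $n^{1-o(1)}/\rho^2$ necessary for polynomial $p$ in the whole range $\log(n)/n\le\rho\le n^{-1/2}$? Does the barrier survive if the state can be updated during several passes over the graphs? Our proof uses the single pass in Step~3.

\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

We use Theorem~2.1 of \citet{EG}, which reads as follows. There are numerical constants $C_1,C_2,C_3>0$ such that, for $n$ large, if $\rho\ge C_1\sqrt{\log(n)/(np)}$ and $p\le C_2/\rho$, the maximum likelihood estimator (MLE) satisfies $\P[\err\neq0]\le\exp(-C_3np\rho^2)$.

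Let $k=\lceil(4C_1^2+2)p_0\rceil$. We have $p_0\le p/\kappa$ and $p_0\le1/(\kappa\rho)$. For $\kappa$ large it follows that $k\le p$, and that the quoted theorem applies to $k$ or $k+1$ graphs with correlation $\rho/2$, with error probability $o(1)$.

Given $G_j$, let $G_j'\sim\cN(G_j/\sqrt2,I_N/2)$, independently over $j$. The graphs $G'_j$ follow \eqref{eq:model} with correlation $\rho/2$ and the same permutations. We store $G'_1,\dots,G_k'$ by rejection sampling from the shared seed, as in \citet{HJMR}. When $|G_j|^2\le2N$ in Euclidean norm, the conditional density of $G_j'$ is at most $2^{N/2}e^{|G_j|^2/2}\le e^{2N}$. Let the seed contain, for each $j\le k$, a list of $\lceil e^{3N}\rceil$ independent draws from $\gamma$. Run rejection sampling along this list with envelope $e^{2N}$, and store the index of the first accepted draw. This takes $O(kN)=O(n^2p_0)$ bits. It produces $G_1',\dots,G_k'$ with the right law, up to a total variation error $ke^{-\Omega(N)}=o(1)$.

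For $j\le k$, read $\widehat\pi_j$ from the MLE of $(G_1',\dots,G_k')$. For $j>k$, draw $G'_j$ from $G_j$ and read $\widehat\pi_j$ from the MLE of $(G_1',\dots,G_k',G_j')$. In both cases normalize the MLE so that its first permutation is the identity. Then $\widehat\pi_j=(\pi_1^\star)^{-1}\circ\pi_j^\star$ with probability $1-o(1)$, uniformly in $j$. Hence $\E[\err]\to0$.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Throughout this appendix $n$ is large and the assumptions of the theorem hold. They give $p_0\ge\kappa^4/c\ge1$, and therefore
\begin{equation}\label{eq:range}
\frac{\log n}n\le\rho\le\sqrt{\frac{\log n}n},\qquad p_0\le\frac1\rho\le\frac n{\log n}.
\end{equation}
By conditioning on the seed, we may assume that the estimator is deterministic.

\subsection{First definitions and useful lemmas}

\paragraph{Background on Hermite expansions.}
For $F\in L^2(\gamma)$, let $F^{=d}$ be its component of Hermite degree $d$, and define $F^{\le D}$ and $F^{>D}$ accordingly. We use three standard facts \citep{Jan}. In the first two, $\phi=\phi^{=d}$.
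\begin{itemize}
\item[(H1)] For $Z\sim\gamma$ and $t\in[0,1]$, $\E\,\phi(\sqrt t\,h+\sqrt{1-t}\,Z)=t^{d/2}\phi(h)$.
\item[(H2)] Let $\xi_1,\dots,\xi_l\sim\gamma$ be independent, and let $t_i\ge0$ sum to $1$. The component of $\phi(\sum_i\sqrt{t_i}\,\xi_i)$ of degrees $(d_1,\dots,d_l)$ in $(\xi_1,\dots,\xi_l)$ vanishes unless $\sum_id_i=d$. In that case its squared norm is $\binom d{d_1,\dots,d_l}\prod_it_i^{d_i}\,\|\phi\|_2^2$.
\item[(H3)] (Hypercontractivity.) We have $\sum_dt^d\|F^{=d}\|_2^2\le\|F\|_{1+t}^2$ for $0\le t\le1$. The reverse inequality holds for $t\ge1$.
\end{itemize}

The Hermite products of degree $d$ are indexed by loopless multigraphs on $[n]$ with $d$ edges, and relabeling permutes them. So the invariant functions of degree exactly $d$ form a space of dimension $\nu_d$, the number of such multigraphs up to isomorphism. Let $(\phi_{d\alpha})_{\alpha\le\nu_d}$ be an orthonormal basis of this space.

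Let $\ell_h$ and $L_h$ be the densities of $X_j$ and $G_j$ given $H=h$. The function $L_h$ is the average of $\ell_h$ over relabelings. Both are in $L^2(\gamma)$, and (H1) gives
\begin{equation}\label{eq:L}
L_h=\sum_{d\ge0}\rho^{d/2}\sum_{\alpha\le\nu_d}\phi_{d\alpha}(h)\,\phi_{d\alpha}.
\end{equation}
Moreover $\E\|L_H\|_2^2=\sum_d\rho^d\nu_d\le(1-\rho)^{-N}<\infty$.

\begin{lemma}[Counting invariants]\label{lem:count}
There is a numerical constant $C_0\ge1$ such that $\nu_d\le(C_0d)^d$ for all $d\ge1$, and
\[
\nu_d\le\Big(C_0\,\frac{d\wedge n\log n}{\log^2n}\Big)^d\qquad\text{for all }d\ge n^{1/4}.
\]
\end{lemma}

\paragraph{Parameters.}
Let $c_0=1/(50C_0)$ and $c_1=c_0^2/16000$. The constant of the theorem is $c=c_0c_1/6000$. Set
\[
\beta=1\wedge p\rho,\qquad D=\frac{c_0\log^2n}{\rho},\qquad D'=\frac D\beta,\qquad \tau=\frac D{n\log n}=c_0p_0\rho,
\]
\[
s=\frac{D'}{1000\rho\beta}=\frac{c_0n^2}{1000\kappa^2},\qquad K=2\Big\lfloor\frac{c_1p_0}{\kappa^2}\Big\rfloor,\qquad\delta=\exp\Big(-\frac{\log^2n}{40\log\log n}\Big),
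\]
where we used $\rho\beta=\kappa\log(n)/n$. Since $c_1p_0/\kappa^2\ge c_1/c\ge1$, we have $K\ge2$ and $c_1p_0/\kappa^2\le K\le2c_1p_0/\kappa^2$. With \eqref{eq:growth} and \eqref{eq:range}, this gives
\begin{equation}\label{eq:param}
S\le\frac{Ks}6,\qquad K\le\frac1\rho\wedge\frac s2,\qquad\sqrt n\le D\le\frac s2,\qquad\tau\le c_0,\qquad p\le\delta^{-1/5}.
\end{equation}

\begin{lemma}[Reference densities]\label{lem:cells}
There is a family of at most $\exp(n^{2/5})$ disjoint Borel subsets of $\R^E$, called cells, of total $\gamma$-measure at least $1-n^{-1/8}$, with the following property. For each cell $\Omega$ there is a probability density $q$ such that $\|q\|_2^2\le2$ and
\[
\|L_h^{\le D}-q\|_2\le\delta\qquad\text{for all }h\in\Omega.
\]
\end{lemma}

A \emph{view of strength $t\in(0,1]$} is a graph $\sqrt t\,H+\sqrt{1-t}\,Z$, with fresh noise $Z\sim\gamma$. The $X_j$ are views of strength $\rho$. We fix two further views: $Y$ of strength $\tau$, and $W$ of strength $\beta$.

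\begin{lemma}[Generating many views from one]\label{lem:sim}
Let $V$ be a view of strength $t$, let $a\ge1$ be an integer, and put $b=a\rho/t$. Suppose that $b\le1$ or $t=1$. Then one can generate, from $V$ and independent randomness, $a$ graphs whose density given $H$ is $\ell_H^{\otimes a}$. If $b\le1/8$, their density $\lambda_V$ given $V$ satisfies $\E\|\lambda_V\|_2^2\le e^{4bN}$.
\end{lemma}

\begin{lemma}[Few graphs are not enough]\label{lem:few}
Fix $\varepsilon\in(0,1)$. Let $\widetilde\pi\in\cS_n$ be a function of $G_j$, of at most $K$ of the views $X_t$ with $t\neq j$, and of randomness independent of these views and of $(X_j,\pi_j^\star)$. For $n$ large in terms of $\varepsilon$, the probability that $\widetilde\pi$ and $\pi_j^\star$ agree on at least $\varepsilon n$ points is at most $n^{-\varepsilon n/4}$.
\end{lemma}

These four lemmas are proved in Section~\ref{app:further}. We now state the main estimate. Fix a cell $\Omega$ with its density $q$, and let $R_h=L_h-q$. Let $\cM$ be a set of size at most $2^{3S}$. Below, $g_0$ denotes a pair of graphs, and $g_1,g_2,\dots$ denote single graphs. Consider measurable functions
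\begin{itemize}
\item $f_m(g_0,g_1,\dots,g_k)\ge0$ for $m\in\cM$, with $\sum_mf_m\le1$;
\item $\chi_m(g_0,w)\in[-1,1]$ for $m\in\cM$;
\item $\omega\in L^2(\gamma)$, vanishing outside $\Omega$.
\end{itemize}
Define
\begin{equation}\label{eq:T}
T_k(f,\chi,\omega)=\sum_{m\in\cM}\E\Big[\omega(H)\int f_m(g_0,\dots,g_k)\,\chi_m(g_0,W)\,\ell_H^{\otimes2}(g_0)\prod_{t=1}^kR_H(g_t)\,d\gamma\Big].
\end{equation}

\begin{prop}[Compressing $K$ graphs]\label{prop:prod}
For all such $f,\chi,\omega$,
\[
|T_K(f,\chi,\omega)|\le(2K\delta)^{K/2}\|\omega\|_1+11K2^Ke^{-D}\|\omega\|_2 .
\]
\end{prop}

\subsection{Conclusion}

Let $\psi_j=\pi_j^\star\circ\widehat\pi_j^{-1}$. Fix $\varepsilon\in(0,1)$ and $i\ne j$. Let $\cE$ be the event that $\psi_i$ and $\psi_j$ agree on at least $\varepsilon n$ points. We first show that $\P(\cE)=o(1)$, uniformly in $i$ and $j$.

\step{Step 1: expanding the likelihood.}
Let $I=[p]\setminus\{i,j\}$. The indicator $\1_\cE$ is a function of $(\pi_i^\star,\pi_j^\star)$, of the value $g_0$ of $(X_i,X_j)$, and of the values $g_t$ of $G_t$ for $t\in I$. For a cell $\Omega$,
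\begin{equation}\label{eq:PE}
\P(\cE,H\in\Omega)=\E\Big[\1_\Omega(H)\int\1_\cE\;\ell_H^{\otimes2}(g_0)\prod_{t\in I}L_H(g_t)\,d\gamma\Big].
\end{equation}
Substitute $L_H=q+R_H$ in increasing order of $t$, and stop expanding a term once it contains $K$ factors $R_H$. With all indices in $I$, this gives
\begin{align}\label{eq:FK}
\prod_tL_H(g_t)={}&\sum_{|A|<K}\ \prod_{t\in A}R_H(g_t)\prod_{t\notin A}q(g_t)\notag\\
&+\sum_{|A|=K}\ \prod_{t\in A}R_H(g_t)\prod_{\substack{t\notin A\\t<\max A}}q(g_t)\prod_{t>\max A}L_H(g_t).
\end{align}

\step{Step 2: the terms with $|A|<K$.}
Expanding $R_H=L_H-q$ turns the first sum into at most $(2p)^K$ signed products. In each of them, the graphs in some set $A'$ with $|A'|<K$ follow the model, and those in $I\setminus A'$ are independent draws from the fixed density $q$. After dropping $\1_\Omega$, the contribution of this product to \eqref{eq:PE} is at most, in absolute value, the probability of $\cE$ for this modified stream.

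For that stream, $\psi_i\circ\widehat\pi_j$ is a function of $G_j$, of the views $X_t$ with $t\in A'\cup\{i\}$, and of independent randomness. On $\cE$, it agrees with $\pi_j^\star$ on at least $\varepsilon n$ points. By Lemma~\ref{lem:few}, the first sum contributes at most $(2p)^Kn^{-\varepsilon n/4}$.

\step{Step 3: the terms with $|A|=K$.}
Let $t^*=\max A$. Fix $\pi_i^\star$, $\pi_j^\star$ and the graphs that carry the density $q$; we average over them at the end. The triple
\[
m=\big(M_{t^*},\,M_{(i-1)\wedge t^*},\,M_{(j-1)\wedge t^*}\big)\in\{0,1\}^{3S}
\]
is then a function of $g_0$ and $(g_t)_{t\in A}$. Let $f_m$ be the indicator that it takes the value $m$.

The triple $m$, the pair $g_0$ and the graphs $(g_t)_{t>t^*}$ determine $M_{i-1}$, $M_{j-1}$ and $M_p$. By \eqref{eq:stream}, they determine $\1_\cE$. There are at most $p$ graphs after $t^*$, and either $\beta=p\rho$ or $\beta=1$. So Lemma~\ref{lem:sim}, followed by independent uniform relabelings, generates these graphs from $W$. Let $\chi_m(g_0,W)$ be the conditional expectation of $\1_\cE$ when they are generated in this way.

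The contribution of $A$ to \eqref{eq:PE} is therefore an average of quantities $T_K(f,\chi,\1_\Omega)$. By Proposition~\ref{prop:prod}, it is at most $(2K\delta)^{K/2}\gamma(\Omega)+11K2^Ke^{-D}$.

\step{Step 4: summing.}
There are at most $p^K$ sets $A$ of size $K$. Summing over these sets and over the cells,
\[
\P(\cE)\le n^{-1/8}+(2Kp^2\delta)^{K/2}+e^{n^{2/5}}(2p)^K\big(n^{-\varepsilon n/4}+11Ke^{-D}\big).
\]
By \eqref{eq:param}, $2Kp^2\delta\le2n\delta^{3/5}\to0$. Also $K\log(2p)=o(\log^2(n)/\rho)$, which is both $o(D)$ and $o(n\log n)$. Since $D\ge\sqrt n$, we obtain $\P(\cE)=o(1)$.

Finally, let $\psi$ attain the minimum in the definition of $\err$, and let $n_v=|\{j:\psi_j(v)=\psi(v)\}|$. Then $1-\err=\frac1{np}\sum_vn_v$, and
\[
n_v\le1+\sqrt{n_v(n_v-1)}\le1+\Big(\sum_{i\ne j}\1\{\psi_i(v)=\psi_j(v)\}\Big)^{1/2}.
\]
Jensen's inequality gives $\E[1-\err]\le1/p+\sqrt{\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, the theorem follows.\qed

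\subsection{Proof of Proposition~\ref{prop:prod}}

We use the following statement about a single graph, proved in Section~\ref{app:one}.

\begin{lemma}[Compressing one graph]\label{lem:one}
Let $F_m(y,g)\ge0$ and $\chi_m(y,w)\in[-1,1]$ be finite families of measurable functions. Suppose that, for every $y$,
\[
\sup_g\sum_mF_m(y,g)\le1\qquad\text{and}\qquad\sum_m\sup_gF_m(y,g)\le e^{4s}.
\]
Then the random variable $\sum_m\chi_m(Y,W)\,\langle F_m(Y,\cdot),L_H^{>D}\rangle$ has $L^2$ norm at most $4e^{-D}$.
\end{lemma}

We prove by induction on $k\in\{K/2,\dots,K\}$ that $|T_k|\le a_k\|\omega\|_1+b_k\|\omega\|_2$ for all $f,\chi,\omega$, where $a_{K/2}=2^{K/2}$, $b_{K/2}=0$, and
\begin{equation}\label{eq:rec}
a_k=K\delta\,a_{k-1},\qquad b_k=K\delta\,b_{k-1}+11K2^{K-1}e^{-D}.
\end{equation}
Since $K\delta\le1/2$, this implies the proposition. The case $k=K/2$ follows from $\|R_h\|_1\le2$. Now let $k>K/2$, so that $|\cM|\le e^{ks}$ by \eqref{eq:param}.

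\step{Step 1: finding a graph with a short description.}
For $0\le t\le k$, let $f_m^{(t)}(g_{\le t})=\int f_m\,d\gamma(g_{>t})$. Let $J_m$ be the least $t\in[k]$ such that
\[
f_m^{(t)}\le e^s\big(f_m^{(t-1)}+|\cM|^{-1}\big).
\]
Such a $t$ exists, since otherwise $f_m=f_m^{(k)}>e^{ks}/|\cM|\ge1$. Put $f_{m,t}=f_m\1\{J_m=t\}$. The event $\{J_m=t\}$ depends only on $g_{\le t}$, and $\sum_mf_m^{(t-1)}\le1$. Hence, for every $g_{<t}$,
\begin{equation}\label{eq:leak}
\sum_m\sup_{g_t}\int f_{m,t}\,d\gamma(g_{>t})\le2e^s.
\end{equation}
We have $T_k(f,\chi,\omega)=\sum_{t=1}^kT_k(f_{\cdot,t},\chi,\omega)$. In the $t$-th term, split the $t$-th factor as
\[
R_H(g_t)=\Delta_H(g_t)+L_H^{>D}(g_t),\qquad\text{where }\Delta_h=L_h^{\le D}-q.
\]
For $h\in\Omega$ we have $\|\Delta_h\|_2\le\delta$, and hence $\|L_h^{>D}\|_1\le3$. We fix $t$ and bound the two parts.

\step{Step 2: the low-degree part.}
For fixed $g_t$, the part containing $\Delta_H(g_t)$ has the form $T_{k-1}$, with the weight $\omega_{g_t}(h)=\omega(h)\Delta_h(g_t)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
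\[
\int\|\omega_{g_t}\|_1\,d\gamma(g_t)\le\delta\|\omega\|_1,\qquad\int\|\omega_{g_t}\|_2\,d\gamma(g_t)\le\delta\|\omega\|_2 .
\]
By induction, this part is at most $\delta(a_{k-1}\|\omega\|_1+b_{k-1}\|\omega\|_2)$ in absolute value.

\step{Step 3: the high-degree part.}
Expand the other $k-1$ factors as $R_H=L_H-q$. This gives $2^{k-1}$ terms of the form
\begin{equation}\label{eq:term}
\pm\sum_m\E\Big[\omega(H)\int f_{m,t}\,\chi_m(g_0,W)\,P_H(g_{-t})\,L_H^{>D}(g_t)\,d\gamma\Big].
\end{equation}
Here $g_{-t}$ lists all variables except $g_t$, including $g_0$, and $P_H$ is a product of densities, each equal to $\ell_H$, $L_H$ or $q$. To obtain \eqref{eq:rec}, it suffices to bound \eqref{eq:term} in absolute value by $11e^{-D}\|\omega\|_2$.

The number $a$ of factors of $P_H$ that depend on $H$ is at most $K+1\le2K$. Thus $b=a\rho/\tau\le4c_1/(c_0\kappa^2)$, which gives $b\le1/8$ and $4bN\le s/2$. Generate these $a$ graphs from $Y$ by Lemma~\ref{lem:sim}. Relabel uniformly those whose density should be $L_H$, which does not increase the $L^2$ norm of the joint density. Draw the remaining graphs from $q$. We obtain a probability density $\lambda_Y(g_{-t})$ with
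\[
\E[\lambda_Y\mid H,W]=P_H,\qquad\E\|\lambda_Y\|_2^2\le e^{s/2}2^K\le e^s.
\]
We may therefore replace $P_H$ by $\lambda_Y$ in \eqref{eq:term}. We split the integral according to whether $\lambda_Y$ exceeds $e^{2s}$.

The mass $\mu(Y)=\int\lambda_Y\1\{\lambda_Y>e^{2s}\}\,d\gamma$ satisfies $\E\mu(Y)^2\le\E\mu(Y)\le e^{-s}$. So the region $\{\lambda_Y>e^{2s}\}$ contributes at most
\[
3\,\E[|\omega(H)|\,\mu(Y)]\le3e^{-s/2}\|\omega\|_2\le3e^{-D}\|\omega\|_2.
\]

For the other region, define
\[
\sigma_y(g_{<t})=\frac12\Big(1+\int\lambda_y\,d\gamma(g_{>t})\Big),\qquad
F_m(y,g_{<t};g_t)=\frac1{2\sigma_y(g_{<t})}\int f_{m,t}\,\lambda_y\1\{\lambda_y\le e^{2s}\}\,d\gamma(g_{>t}).
\]
The function $\sigma_y$ is a probability density, and $\sum_mF_m\le1$. Since $2\sigma_y\ge1$, \eqref{eq:leak} gives $\sum_m\sup_{g_t}F_m\le2e^{3s}\le e^{4s}$. Let $\Gamma=(\Gamma_0,\dots,\Gamma_{t-1})$ have density $\sigma_Y$ given $(H,Y,W)$. Up to sign, the contribution of this region is
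\[
2\,\E\Big[\omega(H)\sum_m\chi_m(\Gamma_0,W)\,\langle F_m(Y,\Gamma;\cdot),L_H^{>D}\rangle\Big].
\]
Write $\Gamma$ as a function of $Y$ and of an independent uniform variable, and condition on the latter. Lemma~\ref{lem:one} and the Cauchy--Schwarz inequality bound the last display by $8e^{-D}\|\omega\|_2$ in absolute value. Adding the two regions gives $11e^{-D}\|\omega\|_2$.\qed

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

Averaging $F_m(y,\cdot)$ over relabelings preserves the two hypotheses and the inner product with $L_H^{>D}$. We therefore assume that $F_m(y,\cdot)$ is invariant.

Let $\xi=(W-\sqrt{\tau\beta}\,Y)/\sqrt{1-\tau\beta}$. Gaussian regression gives
\[
H=\sqrt\tau\,Y+\sqrt{\beta_1}\,\xi+\sqrt{\beta_2}\,\zeta,\qquad\beta_1=\frac{\beta(1-\tau)^2}{1-\tau\beta}\le\beta,\qquad\tau+\beta_1+\beta_2=1,
\]
where $Y,\xi,\zeta$ are independent with law $\gamma$. The coefficients $\chi_m$ depend only on $(Y,\xi)$.

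For fixed $Y$, expand functions of $(\xi,\zeta)$ by their Hermite degrees $(d_1,d_2)$. Let $\mathsf P_1,\mathsf P_2,\mathsf P_3$ be the projections onto
\[
\{d_1\le D',\ d_2\le D\},\qquad\{d_1>D',\ d_2\le D\},\qquad\{d_2>D\},
\]
respectively. By invariance, with $Z\sim\gamma$,
\[
\Phi_m:=\langle F_m(Y,\cdot),L_H\rangle=\E_Z\,F_m\big(Y,\sqrt\rho\,H+\sqrt{1-\rho}\,Z\big).
\]
By \eqref{eq:L}, $\langle F_m,L_H^{\le D}\rangle$ is a polynomial in $(\xi,\zeta)$ of degree at most $D\le D'$. It is therefore annihilated by $\mathsf P_2$ and $\mathsf P_3$, and
\[
\langle F_m,L_H^{>D}\rangle=\langle F_m,\Psi\rangle+\mathsf P_2\Phi_m+\mathsf P_3\Phi_m,\qquad
\Psi:=\sum_{d>D}\rho^{d/2}\sum_\alpha\mathsf P_1[\phi_{d\alpha}(H)]\,\phi_{d\alpha}.
\]
We multiply by $\chi_m$, sum over $m$, and bound the three terms in $L^2$.

\step{Step 1: the first term, by counting invariants.}
Since $|\sum_m\chi_mF_m|\le1$, the first term is at most $\|\Psi\|_2$ in absolute value. By (H2),
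\[
\E\|\Psi\|_2^2=\sum_{d>D}\rho^d\nu_d\;\P(B_1\le D',\,B_2\le D),
\]
where $(B_0,B_1,B_2)$ is multinomial with $d$ trials and probabilities $(\tau,\beta_1,\beta_2)$. Put $\bar d=d\wedge n\log n$, $u=1\wedge(D'/d)$ and $v=D/d$. Each of $\tau$, $\beta_1u$ and $\beta_2v$ is at most $D/\bar d$. Also $(d/x)^x\le e^{d/e}$ for all $x>0$. Markov's inequality applied to $u^{B_1}v^{B_2}$ gives
\[
\P(B_1\le D',B_2\le D)\le u^{-D'}v^{-D}(\tau+\beta_1u+\beta_2v)^d\le\big(3e^{2/e}D/\bar d\,\big)^d.
\]
Lemma~\ref{lem:count} gives $\rho^d\nu_d\le(\bar d/(50D))^d$. Since $3e^{2/e}/50<e^{-2}$, we get $\E\|\Psi\|_2^2\le2e^{-2D}$. The first term has norm at most $2e^{-D}$.

\step{Step 2: the second term, by hypercontractivity.}
Fix $Y=y$, and let $\widetilde F_m(g)=F_m(y,\sqrt{\rho\tau}\,y+\sqrt{1-\rho\tau}\,g)$. Then
\[
\Phi_m=\E_Z\,\widetilde F_m\big(\sqrt{r_1}\,\xi+\sqrt{r_2}\,\zeta+\sqrt{1-r_1-r_2}\,Z\big),\qquad r_i=\frac{\rho\beta_i}{1-\rho\tau},
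\]
with $r_1\le2\rho\beta$ and $r_2\le\rho$. By (H2), the $(d_1,d_2)$ component of $\Phi_m$ has squared norm $\binom{d_1+d_2}{d_1}r_1^{d_1}r_2^{d_2}\|\widetilde F_m^{=d_1+d_2}\|_2^2$. We have $\beta^{-D}=(\beta^{-\beta})^{D'}\le e^{D'}$. Hence, for $d_1>D'$ and $d_2\le D$,
\[
r_1^{d_1}r_2^{d_2}\le e^{-3D'}(e^4r_1)^{d_1}(\beta r_2)^{d_2}.
\]
Let $t=111\rho\beta$, so that $e^4r_1+\beta r_2\le t\le1$. The binomial formula and (H3) give
\[
\|\mathsf P_2\Phi_m\|_2\le e^{-3D'/2}\|\widetilde F_m\|_{1+t}\le e^{-3D'/2}\,\|\widetilde F_m\|_1^{1/(1+t)}\,\|\widetilde F_m\|_\infty^{t/(1+t)}.
\]
By hypothesis, $\sum_m\|\widetilde F_m\|_1\le1$ and $\sum_m\|\widetilde F_m\|_\infty\le e^{4s}$. Also $4st\le D'/2$. H\"older's inequality yields
\[
\sum_m\|\mathsf P_2\Phi_m\|_2\le e^{-3D'/2+4st}\le e^{-D'}\le e^{-D}.
\]
This holds for every $y$, so the second term has norm at most $e^{-D}$.

\step{Step 3: the third term, by noise.}
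Fix $(Y,\xi)$, so that the $\chi_m$ are constants. Then $\sum_m\chi_m\Phi_m=\E_Z\,\overline F(\sqrt{t'}\,\zeta+\sqrt{1-t'}\,Z)$ for some function with $|\overline F|\le1$, where $t'=\rho\beta_2/(1-\rho+\rho\beta_2)\le\rho$. By (H1), its part of degree above $D$ in $\zeta$ has norm at most $\rho^{D/2}\le e^{-D}$.

The three bounds add up to $4e^{-D}$.\qed

\subsection{Further proofs}\label{app:further}

We use twice the following Gaussian integral. For $0\le v<1$, the density of $\cN(x,1-v)$ with respect to $\cN(0,1)$ has squared $L^2$ norm
\begin{equation}\label{eq:chi}
(1-v^2)^{-1/2}\exp\big(x^2/(1+v)\big).
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:count}}

For $0<t\le1/2$, the number of multisets of $l$ pairs on $v$ labeled nodes is at most
\begin{equation}\label{eq:multi}
t^{-l}(1-t)^{-\binom v2}\le t^{-l}e^{tv^2}.
\end{equation}
Taking $v=n$ and $t=\log(n)/n$ gives $\nu_d\le(en/\log n)^d$ for $d\ge n\log n$. For bounded $d$, $\nu_d$ is bounded independently of $n$. Both claims therefore follow once we show that $\nu_d\le(Cd/\log^2d)^d$ for all large $d$, with $C$ numerical.

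Consider a multigraph with $d$ edges and $v\le2d$ non-isolated nodes. It has a spanning forest with at least $v/2$ edges. There are at most $4^v$ unlabeled forests on $v$ nodes; fix a labeled representative of each. The remaining edges form a multiset whose size is determined by the forest and is at most $d-v/2$. Write $v=ud/\log d$ and apply \eqref{eq:multi}.
\begin{itemize}
\item If $u\le1$, take $t=\log^2(d)/d$. There are at most $(ed/\log^2d)^d$ multisets.
\item If $u>1$, take $t=d/v^2\le d^{-1/2}$. There are at most $t^{-d}d^{-v/4}e^d=(e\,u^2e^{-u/4}\,d/\log^2d)^d$ multisets.
\end{itemize}
The function $u^2e^{-u/4}$ is bounded. Summing over $v$ and over the forests costs a factor at most $2d\cdot16^d$, which proves the claim.\qed

\subsubsection{Proof of Lemma~\ref{lem:cells}}

By \eqref{eq:L}, $\E\|L_H^{=d}\|_2^2=\rho^d\nu_d$. Call $h$ \emph{typical} if $\|L_h^{=d}\|_2^2\le n^{1/8}(2\rho)^d\nu_d$ for all $d\ge1$. By Markov's inequality, the typical set has measure at least $1-n^{-1/8}$.

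Let $k=\lfloor\log n/(3\log\log n)\rfloor$ and $\eta=n^{-k/10}$, so that $5\eta\le\delta$. By Lemma~\ref{lem:count} and \eqref{eq:range}, $(2\rho)^d\nu_d$ is at most $n^{-d/5}$ for $d\le n^{1/4}$, and at most $e^{-d}$ for $n^{1/4}<d\le D$. For typical $h$ it follows that
\[
\|L_h^{\le D}-L_h^{\le k}\|_2^2\le2n^{1/8}\big(n^{-(k+1)/5}+e^{-n^{1/4}}\big)\le\eta^2.
\]
Write $F=L_h^{\le k}$, which has mean $1$. By (H3),
\[
\|F-1\|_{2k}^2\le\sum_{d=1}^k(2k)^d\|L_h^{=d}\|_2^2\le n^{1/8}\sum_{d=1}^k(4C_0k^2\rho)^d\le n^{-1/4}.
\]
The negative part satisfies $F_-\le|F-1|^k$, so $\|F_-\|_2\le n^{-k/8}\le\eta$ and $\int F_+\,d\gamma\in[1,1+\eta]$. The density $q_h=F_+/\int F_+\,d\gamma$ thus satisfies $\|q_h\|_2^2\le\|F\|_2^2\le2$ and $\|q_h-L_h^{\le k}\|_2\le3\eta$.

For typical $h$, the function $L_h^{\le k}-1$ lies in the unit ball of a fixed space of dimension at most $k(C_0k)^k\le kn^{1/3}$. Partition this ball into at most $(5/\eta)^{kn^{1/3}}\le\exp(n^{2/5})$ Borel sets of diameter at most $\eta$. The cells are their nonempty preimages in the typical set. In each cell, pick a point $h_0$ and let $q=q_{h_0}$. For every $h$ in the cell, $\|L_h^{\le D}-q\|_2\le\eta+\eta+3\eta\le\delta$.\qed

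\subsubsection{Proof of Lemma~\ref{lem:sim}}

We treat the edges independently. On an edge where $V$ has weight $x$, draw the $a$ weights from
\[
\cN\Big(\sqrt{\rho/t}\;x\,\1,\ (1-\rho)I_a-\frac{\rho(1-t)}t\,\1\1^T\Big).
\]
The covariance matrix has eigenvalue $1-\rho$ on $\1^\perp$. In the direction $\1$ it has eigenvalue $1-v$, where $v=\rho+b(1-t)=b-(a-1)\rho\le b$. So it is positive semidefinite when $b\le1$ or $t=1$. Given $H$, the noise in $V$ adds $\rho(1-t)t^{-1}\1\1^T$ to the covariance. The $a$ graphs are then independent with mean $\sqrt\rho\,H$ and covariance $(1-\rho)I_N$, as required.

The mean in the direction $\1/\sqrt a$ is $\sqrt b\,x$, with $x\sim\cN(0,1)$. For $b\le1/8$, \eqref{eq:chi} shows that each edge contributes to $\E\|\lambda_V\|_2^2$ a factor at most
\[
(1-\rho^2)^{-a/2}(1-b^2)^{-1/2}(1-2b)^{-1/2}\le\exp(a\rho^2+b^2+2b)\le e^{4b}.
\]
Taking the product over the $N$ edges proves the lemma.\qed

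\subsubsection{Proof of Lemma~\ref{lem:few}}

Let $u=\lceil\varepsilon n\rceil$, and fix $U\subset[n]$ of size $u$. Let $\cE_U$ be the event that $\widetilde\pi^{-1}=(\pi_j^\star)^{-1}$ on $U$. Let $\P'$ be the law obtained by replacing the weights of $X_j$ on all edges that meet $U$ with fresh standard Gaussians.

Let $\sigma$ be a permutation fixing every node outside $U$. The map $(X_j,\pi_j^\star)\mapsto(X_j^{\sigma^{-1}},\sigma\circ\pi_j^\star)$ preserves $\P'$ and leaves $G_j$ and $\widetilde\pi$ unchanged. The event $\cE_U$ holds for at most one of these $u!$ maps. Hence $\P'(\cE_U)\le1/u!$.

Let $a\le K$ be the number of views used. We may assume $a\ge1$, and we let $V\sim\gamma$ be their normalized sum. Under $\P$, given these views, $X_j\sim\cN(\sqrt v\,V,(1-v)I_N)$, where
\[
v=\frac{a\rho^2}{1+(a-1)\rho}\le K\rho^2\le\frac{2c_1\log n}n.
\]
The average of \eqref{eq:chi} over $x\sim\cN(0,v)$ is $1/(1-v)$, and at most $un$ edges meet $U$. For the joint law of the views, $X_j$, $\pi_j^\star$ and the extra randomness, we thus have $\E'[(d\P/d\P')^2]\le(1-v)^{-un}\le n^{4c_1u}$. By the Cauchy--Schwarz inequality and a union bound over $U$, the probability in the lemma is at most
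\[
2^n\big(n^{4c_1u}/u!\big)^{1/2}\le n^{-\varepsilon n/4},
\]
since $u!=n^{(1-o(1))u}$ and $4c_1<1/10$.\qed

\section{Proof of Proposition~\ref{prop:feat}}\label{app:feat}

Here $\|\cdot\|$ is the operator norm. Let $U$ be the matrix with rows $\mu_1,\dots,\mu_n$, and let $\Lambda=\mathrm{diag}(U_{11},\dots,U_{n1})$. With probability $1-o(1)$, we have $\|U\|\le n$ and $\|U^{-1}\|\le n$ \citep{Ed}, and the numbers $0,U_{11},\dots,U_{n1}$ are at mutual distance at least $n^{-3}$.

\step{Step 1: estimating two moment matrices.}
Each entry of $U^TU$ and of $U^T\Lambda U$ has the form $\sum_vP(\mu_v)$, for a monomial $P$ of degree at most $3$. Let $\widetilde P=\sum_{d\le3}\rho^{-d/2}P^{=d}$. By (H1), the sum of $\widetilde P$ over the rows of one observation is an unbiased estimator of this entry given $U$. Its second moment is $O(n^2\rho^{-3})=O(n^5)$.

Round these sums to multiples of $n^{-14}$, and average them over the first $n^{32}$ observations. By Markov's inequality, with probability $1-o(1)$ all the sums are smaller than $n^{20}$ in absolute value, and both matrices are estimated within $n^{-12}$ in norm. The running totals then fit in $O(n^2\log n)$ bits; in case of overflow, the output is arbitrary.

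\step{Step 2: recovering the centers.}
In a fine finite grid of $\{\|U'\|\le n\}$, choose the matrix $U'$ whose two moment matrices best fit the estimates. They are then within $O(n^{-12})$ of those of $U$. Let $\Lambda'$ be the diagonal matrix associated with $U'$, and let $Q=U'U^{-1}$. Both $Q^TQ-I$ and $Q^T\Lambda'Q-\Lambda$ have norm $O(n^{-10})$. Hence
\[
\Lambda'Q-Q\Lambda=(I-QQ^T)\Lambda'Q+Q(Q^T\Lambda'Q-\Lambda)
\]
has norm $O(n^{-9})$. Its $(u,v)$ entry is $(U'_{u1}-U_{v1})Q_{uv}$. By the separation of the $U_{v1}$, all entries in a row of $Q$, except at most one, are $O(n^{-6})$. Since $Q$ is nearly orthogonal, it is within $O(n^{-5})$ of a signed permutation matrix.

An entry $Q_{uv}$ near $-1$ would put $U'_{u1}$ within $O(n^{-4})$ of both $U_{v1}$ and $-U_{v1}$, contradicting $|U_{v1}|\ge n^{-3}$. So, up to one global permutation, the rows of $U'$ are within $O(n^{-4})$ of the centers.

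\step{Step 3: labeling.}
Assign each observed row to the row of $U'$ with which it has the largest inner product. If this assignment is not a permutation, output an arbitrary one. For $j>n^{32}$, the noise is independent of $U'$. With probability $1-o(1)$, all centers have squared norm $(1+o(1))n$ and mutual inner products $o(n)$. The correct score then has mean $(1+o(1))\sqrt\rho\,n$, and the other scores have mean $o(\sqrt\rho\,n)$. All scores are conditionally Gaussian with variance at most $2n$. When $\rho n\ge C\log n$ with $C$ large, a union bound over the $n^2$ scores shows that observation $j$ is labeled correctly with probability $1-o(1)$. For $C\ge33$, the first $n^{32}$ observations are a vanishing fraction of the stream. Hence $\E[\err]\to0$.\qed

\end{document}
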